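\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Label Consistency for Variational Estimators of the Degree-corrected Latent Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The degree-corrected latent block model (DC-LBM) describes bipartite networks whose nodes form clusters but vary in degree. Zhao, Hao and Zhu proved that its variational estimator has misclassification rate $o_p(d^{-1/2+\delta})$ for every $\delta>0$, where $d\to\infty$ is of the order of the smaller of the average row and column degrees. We give a short, self-contained proof of this theorem. Its only probabilistic step shows that the square root of the edge count of every submatrix is close to the square root of its mean. On this scale the degree correction is a Lipschitz operation, and the theorem follows by completing a square and applying the pigeonhole principle. The argument needs no population version of the criterion, treats Poisson and Bernoulli edges together, and gives the faster rate $O_p(d^{-1})$ under the same assumptions.
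\end{abstract}

{\it Keywords:} biclustering, degree correction, label consistency, square-root transformation, variational estimator

\section{Introduction}\label{sec:intro}

The aim of biclustering, which goes back to \citet{hartigan}, is to partition both the rows and the columns of a data matrix. In the latent block model (LBM) of \citet{gn2003}, each row and each column carries a hidden label, and the two labels determine the distribution of the corresponding entry. The likelihood is a sum over exponentially many labelings, so the model is usually fitted by maximizing a variational lower bound \citep{gn2008}.

When the matrix records the edges of a bipartite network, nodes in one cluster may have quite different degrees. Following the treatment of one-mode networks by \citet{kn}, \citet{zhz} gave every node a degree parameter and studied the variational estimator of the resulting model, the DC-LBM. For an $m\times n$ network with density of order $r_{mn}$, put
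\[
N=m+n,\qquad d=\frac{mn\,r_{mn}}{N}.
\]
Their main theorem states that if $d\to\infty$, then the row and column misclassification rates are $o_p(d^{-1/2+\delta})$ for every $\delta>0$. It holds for Poisson and for Bernoulli edges (Theorems 3 and 4 of the arXiv version).

Their proof, the only one known to us, goes through two intermediate theorems. The first says that the variational criterion is uniformly close to a population criterion. Most of its proof is spent on the estimated degree parameters, which enter as products of random degrees divided by a random total and require a succession of tail bounds. The second says that the population criterion has a well-separated maximum. It uses a lower bound on the Kullback--Leibler divergence in terms of a truncated metric. Bernoulli edges require a further concentration lemma.

In this paper, we replace both intermediate theorems by a direct comparison of the estimator with the truth. The main idea is to measure edge counts by their square roots. One Chernoff bound shows that, on this scale, every submatrix has error at most $\sqrt N$, whatever its size. The rest is deterministic. The degree correction becomes the function $x_1x_2/x_3$ on the cone $0\le x_1,x_2\le x_3$, where its partial derivatives are at most one in absolute value. Hence the degree estimates need no probabilistic analysis of their own, and no denominator has to be kept away from zero. We then cut the matrix into cells according to the true and fitted labels, and complete a square in each cell. Because a small cell is charged only a small error, the shorter argument also improves the rate to $O_p(d^{-1})$.

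Several ingredients come from earlier work. The square-root form of the Chernoff bound is due to \citet{okamoto} in the binomial case. \citet{kn} expressed the degree-corrected profile likelihood through block counts and their margins. Absorbing the noise into a quadratic term is standard in least squares theory, and \citet{gao} did so for biclustering. From \citet{zhz} we keep the canonical parameters, the soft confusion matrices, and the idea of reducing fractional weights to binary ones before a union bound. Our pigeonhole step is a shortened form of the last part of their separation argument.

Among related theoretical results, the comparison with a population criterion was used for profile likelihoods by \citet{bc}, \citet{zlz} and \citet{fp}. It also underlies the recent analyses of node popularity models by \citet{karki} and of the one-mode degree-corrected Poisson model by \citet{arts}, who obtains exact recovery as well. \citet{brault} treated the variational estimator of the LBM through the complete data likelihood. Error bounds of the order of the inverse degree are familiar for spectral clustering \citep{lr}, and optimal rates for bipartite networks without degree correction are given by \citet{za}. We do not claim that our rate is optimal.

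Sections \ref{sec:model} and \ref{sec:est} define the model and the estimator. Section \ref{sec:theory} states two lemmas and the theorem, and Section \ref{sec:conc} concludes. The appendix contains the complete proofs, which rely on none of the results cited above.

\section{Model}\label{sec:model}

Let $A=[A_{ij}]$ be an $m\times n$ adjacency matrix. The true row labels $z^*_i\in\{1,\dots,K\}$ and column labels $w^*_j\in\{1,\dots,L\}$ are drawn independently from distributions $\pi^*$ and $\rho^*$, with $K$ and $L$ fixed. As in \citet{zhz}, the analysis is conditional on these labels. Given the labels, the $A_{ij}$ are independent with positive means
\[
P_{ij}=\theta_i\lambda_j\,\mu^0_{z^*_iw^*_j}.
\]
Each $A_{ij}$ either is Poisson or takes values in $[0,1]$. The second case includes Bernoulli edges.

For a nonnegative matrix $X$ with row sums $X_{i+}$, column sums $X_{+j}$ and total $X_{++}$, define
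\[
X^\circ_{ij}=\frac{X_{i+}X_{+j}}{X_{++}},
\]
with $X^\circ=0$ if $X=0$. The ratio $P_{i+}/\theta_i$ depends only on $z_i^*$, and $P_{+j}/\lambda_j$ depends only on $w_j^*$. Therefore
\begin{equation}\label{eq:canonical}
P_{ij}=P^\circ_{ij}\,\mu^*_{z^*_iw^*_j}
\end{equation}
for a $K\times L$ matrix $\mu^*$ obtained by rescaling the rows and columns of $\mu^0$. This $\mu^*$ is the canonical parameter of \citet{zhz}.

\section{Variational estimator}\label{sec:est}

With $D=A_{++}/(mn)$, the degree parameters are estimated by $\hat\theta_i=A_{i+}/(n\sqrt D)$ and $\hat\lambda_j=A_{+j}/(m\sqrt D)$, so that $\hat\theta_i\hat\lambda_j=A^\circ_{ij}$.\footnote{This is the normalization in Section 3.2, Algorithm 1 and the proofs of \citet{zhz}. One display in their Section 4 omits the factors $n$ and $m$.} A soft labeling is a pair of matrices $q^z\in[0,1]^{m\times K}$ and $q^w\in[0,1]^{n\times L}$ whose rows sum to one. We write $1^{z^*}$ and $1^{w^*}$ for the indicator matrices of the true labels. For $\Phi=(\mu,\pi,\rho)$, the variational criterion is $\hat J(q^z,q^w,\Phi)=\ell-\mathrm{pen}$, where
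\begin{align*}
\ell(q^z,q^w,\mu)&=\sum_{i,j,k,l}q^z_{ik}q^w_{jl}\left(A_{ij}\log\mu_{kl}-A^\circ_{ij}\,\mu_{kl}\right),\\
\mathrm{pen}(q^z,q^w,\pi,\rho)&=\sum_{i,k}q^z_{ik}\log\frac{q^z_{ik}}{\pi_k}+\sum_{j,l}q^w_{jl}\log\frac{q^w_{jl}}{\rho_l},
\end{align*}
and $0\log0=0$. The estimator $(\hat q^z,\hat q^w,\hat\Phi)$ is any maximizer of $\hat J$ over the feasible set. This set consists of all soft labelings, all $\mu\in[\mu_{\min},\mu_{\max}]^{K\times L}$, and all probability vectors $\pi\in[\pi_{\min},\pi_{\max}]^K$ and $\rho\in[\rho_{\min},\rho_{\max}]^L$. The six endpoints are positive constants for which $\Phi^*=(\mu^*,\pi^*,\rho^*)$ is feasible.

\section{Asymptotic properties}\label{sec:theory}

We work under the assumptions of \citet{zhz}.
\begin{itemize}
\item[$H_1$:] The entries of $\pi^*$ and $\rho^*$ lie in $[\pi_{\min},\pi_{\max}]$ and $[\rho_{\min},\rho_{\max}]$. Every true row cluster has at least $\tilde\pi_{\min}m$ members and every true column cluster has at least $\tilde\rho_{\min}n$ members, for positive constants $\tilde\pi_{\min}$ and $\tilde\rho_{\min}$.
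\item[$H_2$:] $E_{\min}r_{mn}\le P_{ij}\le E_{\max}r_{mn}$ for all $i,j$, for positive constants $E_{\min}$ and $E_{\max}$.
\item[$H_3$:] The rows of $\mu^*$ are distinct, and so are its columns. We let $\Delta>0$ be a constant such that any two rows, and any two columns, differ by at least $\Delta$ in some coordinate.
\end{itemize}
By \eqref{eq:canonical} and $H_2$, the entries of $\mu^*$ lie between $(E_{\min}/E_{\max})^2$ and $(E_{\max}/E_{\min})^2$, so suitable $\mu_{\min}$ and $\mu_{\max}$ exist. Below, $C,C_1,C_2,\dots$ are positive numbers that depend only on $K$, $L$, $\mu_{\min}$, $\mu_{\max}$ and the constants in $H_1$ and $H_2$.

The first lemma controls all weighted edge counts, before and after degree correction.

\begin{lemma}\label{lem:root}
With probability at least $1-2(2/e)^N$, all $u\in[0,1]^m$ and $v\in[0,1]^n$ satisfy
\begin{align}
\left|\sqrt{u^TAv}-\sqrt{u^TPv}\right|&\le\sqrt N,\label{eq:root}\\
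\left|\sqrt{u^TA^\circ v}-\sqrt{u^TP^\circ v}\right|&\le3\sqrt N.\label{eq:rootdeg}
\end{align}
\end{lemma}

We next recall how the error of a soft labeling is measured. From now on, $a$ and $b$ index true clusters, and $k$ and $l$ index fitted clusters.

\begin{definition}[Soft confusion matrices]
For a soft labeling $(q^z,q^w)$, put
\[
R_{ak}=\frac1m\sum_{i:\,z_i^*=a}q^z_{ik},\qquad S_{bl}=\frac1n\sum_{j:\,w_j^*=b}q^w_{jl}.
\]
With $s$ and $t$ ranging over permutations, the misclassification rates are
\[
M_{\rm row}(q^z)=\min_s\Big(1-\sum_kR_{s(k),k}\Big),\qquad M_{\rm col}(q^w)=\min_t\Big(1-\sum_lS_{t(l),l}\Big).
\]
\end{definition}

The entries of $R$ sum to one, and its row sums are the true cluster proportions. The same holds for $S$. The second lemma says that a true block and a fitted block either overlap little or have nearly the same parameter.

\begin{lemma}\label{lem:cell}
Assume $H_1$ and $H_2$. On the event of Lemma \ref{lem:root}, every feasible point with $\hat J(q^z,q^w,\Phi)\ge\hat J(1^{z^*},1^{w^*},\Phi^*)$ satisfies
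\[
R_{ak}\,S_{bl}\,(\mu_{kl}-\mu^*_{ab})^2\le\frac{C_1}{d}\qquad\text{for all }a,b,k,l.
\]
\end{lemma}

The rate of convergence now follows from the pigeonhole principle.

\begin{theorem}\label{thm:main}
Assume $H_1$, $H_2$ and $H_3$. With probability at least $1-2(2/e)^{m+n}$, every maximizer of $\hat J$ satisfies
\begin{equation}\label{eq:main}
M_{\rm row}(\hat q^z)+M_{\rm col}(\hat q^w)\le\frac{C}{\Delta^2d}.
\end{equation}
In particular, if $mn\,r_{mn}/(m+n)\to\infty$ as $m,n\to\infty$, then for both Poisson and Bernoulli edges and for every $\delta>0$,
\[
M_{\rm row}(\hat q^z)+M_{\rm col}(\hat q^w)=o_p\left(\left(\frac{mn\,r_{mn}}{m+n}\right)^{-1/2+\delta}\right).
\]
\end{theorem}

\begin{remark}
The matrix $\mu^*$ can vary with $m$, $n$ and the labels. \citet{zhz} state $H_3$ as distinctness and treat the smallest gap as a constant in their proof; our $\Delta$ makes this explicit. A constant $\Delta$ exists whenever $\mu^0$ is a scalar multiple of a fixed matrix with no proportional rows and no proportional columns. Indeed, $\mu^*$ and $\mu^0$ have the same cross ratios, so
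\[
\max_b|\mu^*_{ab}-\mu^*_{a'b}|\ge\frac{\mu_{\min}}2\max_{b,b'}\left|\log\frac{\mu^0_{ab}\,\mu^0_{a'b'}}{\mu^0_{a'b}\,\mu^0_{ab'}}\right|,
\]
and likewise for columns. The bound \eqref{eq:main} holds for each $m$ and $n$, so it also gives consistency for a shrinking gap, provided that $\Delta^2d\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:conc}

We derived label consistency under the DC-LBM from one inequality for the square roots of edge counts. The proof improves the rate to $O_p(d^{-1})$, with a failure probability that is exponentially small in the number of nodes. It also covers arbitrary edge weights in $[0,1]$, an extension anticipated in the conclusion of \citet{zhz}.

Like the original theorem, ours concerns the global maximizer. The proof applies to any feasible point whose criterion value is at least that of the truth, but it does not show that the variational EM iterations reach such a point. For recent work on these iterations in the stochastic block model, see \citet{liu}.

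\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:root}}

First fix nonzero binary vectors $u$ and $v$, and put $T=u^TAv$ and $\tau=u^TPv$. For $x>0$ we have $E[x^{A_{ij}}]\le e^{P_{ij}(x-1)}$. This is an equality for a Poisson variable, and for a variable in $[0,1]$ it follows from $x^{A_{ij}}\le1+A_{ij}(x-1)$. By independence, $E[x^T]\le e^{\tau(x-1)}$. Given $y>0$, take $x=\sqrt{y/\tau}$. Markov's inequality and $-\log x\le1/x-1$ give
\[
\mathbb P(x^T\ge x^y)\le e^{\tau(x-1)+y(1/x-1)}=e^{-(\sqrt y-\sqrt\tau)^2}.
\]
The event on the left is $\{T\ge y\}$ if $y>\tau$, and $\{T\le y\}$ if $y<\tau$. Choose $\sqrt y=\sqrt\tau\pm\sqrt N$, the minus sign being needed only when $\tau>N$. Then \eqref{eq:root} fails for this pair with probability at most $2e^{-N}$. So it holds for all $2^N$ binary pairs with probability at least $1-2(2/e)^N$.

The function $(\sqrt T-\sqrt\tau)^2=T+\tau-2\sqrt{T\tau}$ is convex in $(T,\tau)$, and hence convex in each of $u$ and $v$ separately. Its maximum over $[0,1]^m\times[0,1]^n$ is therefore attained at a binary pair. This proves \eqref{eq:root}.

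To deduce \eqref{eq:rootdeg}, write, for $X=A$ and $X=P$,
\[
\sqrt{u^TX^\circ v}=\frac{x_1x_2}{x_3},\qquad(x_1,x_2,x_3)=\left(\sqrt{u^TX\mathbf 1},\ \sqrt{\mathbf 1^TXv},\ \sqrt{\mathbf 1^TX\mathbf 1}\right),
\]
where $\mathbf 1$ is a vector of ones. Both triples lie in the convex cone $0\le x_1,x_2\le x_3$. On this cone $x_1x_2/x_3$ is continuous, with value $0$ at the origin, and elsewhere its partial derivatives are at most $1$ in absolute value. By \eqref{eq:root}, the two triples differ by at most $\sqrt N$ in each coordinate. The mean value theorem gives \eqref{eq:rootdeg}.\qed

\subsection{Proof of Lemma \ref{lem:cell}}

For each of the $K^2L^2$ cells $(a,b,k,l)$, let $u_i=1(z_i^*=a)\,q^z_{ik}$ and $v_j=1(w_j^*=b)\,q^w_{jl}$, and put
\[
T=u^TAv,\qquad U=\mu^*_{ab}\,u^TA^\circ v,\qquad\tau=u^TPv,\qquad x=\mu_{kl}/\mu^*_{ab}.
\]
Summing $u_i$ over $a$ gives $q^z_{ik}$, and summing it over $k$ gives $1(z_i^*=a)$. The analogous identities hold for $v_j$. Hence
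\begin{equation}\label{eq:basic}
\sum_{\rm cells}\{T\log x-U(x-1)\}=\ell(q^z,q^w,\mu)-\ell(1^{z^*},1^{w^*},\mu^*)\ge-C_2N.
\end{equation}
The inequality follows from the hypothesis on $\hat J$, because the penalty is nonnegative by Jensen's inequality and is at most $m\log(1/\pi_{\min})+n\log(1/\rho_{\min})$ at the truth.

Now consider one cell. By \eqref{eq:canonical}, $\tau=\mu^*_{ab}\,u^TP^\circ v$. Lemma \ref{lem:root} thus gives $|\sqrt T-\sqrt\tau|\le\sqrt N$ and $|\sqrt U-\sqrt\tau|\le3\sqrt{\mu_{\max}N}$, so that
\[
|T-\tau|+|U-\tau|\le C_3\big(\sqrt{\tau N}+N\big).
\]
Let $\kappa=\mu_{\max}/\mu_{\min}$. Since $x\in[1/\kappa,\kappa]$, we have $|x-1|\le\kappa$, $|\log x|\le\kappa|x-1|$ and, by Taylor's theorem, $x-1-\log x\ge(x-1)^2/(2\kappa^2)$. Therefore
\begin{align*}
T\log x-U(x-1)&=-\tau(x-1-\log x)+(T-\tau)\log x-(U-\tau)(x-1)\\
&\le-\frac{\tau(x-1)^2}{2\kappa^2}+C_3\kappa|x-1|\sqrt{\tau N}+C_3\kappa^2N\\
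&\le-\frac{\tau(x-1)^2}{4\kappa^2}+C_4N,
\end{align*}
where the last step completes the square. Summing over the cells and using \eqref{eq:basic}, we get $\sum_{\rm cells}\tau(x-1)^2\le C_5N$. The lemma follows, since $|x-1|\ge|\mu_{kl}-\mu^*_{ab}|/\mu_{\max}$ and, by $H_2$,
\[
\tau\ge E_{\min}r_{mn}(mR_{ak})(nS_{bl})=E_{\min}\,Nd\,R_{ak}S_{bl}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:main}}

Work on the event of Lemma \ref{lem:root}. The truth is feasible, so Lemma \ref{lem:cell} applies to every maximizer. Fix $k$ and $a\ne a'$. Choose $b$ with $|\mu^*_{ab}-\mu^*_{a'b}|\ge\Delta$, and then $l$ with $S_{bl}\ge\tilde\rho_{\min}/L$. One of $\mu^*_{ab}$ and $\mu^*_{a'b}$ is at distance at least $\Delta/2$ from $\hat\mu_{kl}$, so Lemma \ref{lem:cell} gives
\[
\min(R_{ak},R_{a'k})\le\eta:=\frac{4LC_1}{\tilde\rho_{\min}\Delta^2d}.
\]
Thus each column of $R$ has at most one entry larger than $\eta$.

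If $\eta<\tilde\pi_{\min}/K$, then by $H_1$ each row of $R$ has at least one such entry. These entries then occupy the positions of a permutation, and $M_{\rm row}(\hat q^z)$ is at most the sum of the others, which is at most $K^2\eta$. Otherwise, $M_{\rm row}(\hat q^z)\le1\le K\eta/\tilde\pi_{\min}$. Exchanging the roles of rows and columns bounds $M_{\rm col}(\hat q^w)$ and proves \eqref{eq:main}. The last assertion follows because $(2/e)^{m+n}\to0$ and $d^{-1}=o(d^{-1/2+\delta})$ as $d\to\infty$.\qed

\end{document}
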